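# Shorter and straighter central paths from a superlinear barrier parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a self-concordant barrier of the optimal parameter $m$, path-following methods for a linear objective over a convex body in $\mathbb R^m$ halve the path parameter $\mu$ in $O(\sqrt m)$ iterations. We show that a larger barrier parameter $\nu$ can be exchanged for fewer iterations.

For every convex body and $m\le\nu\le m^3$ we construct a $\nu$-barrier, independent of the objective, whose Sonnevend curvature in the space of the variables is $O((m^3/\nu)^{1/4}\log(2\nu/m))$ per halving. The same bound holds for the number of predictor-corrector iterations. For $m\le\nu\le m^6$ we obtain the bound $O((m^6/\nu)^{1/10}\log(2\nu/m))$ for the Riemannian length of the path, and hence for the standard short-step method. Each bound carries one additive term $O(\sqrt\nu\log 2m)$ for the whole path.

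Conversely, on a polytope with a unique, nondegenerate optimal vertex, every $\nu$-barrier gives asymptotic length $\Omega(m/\sqrt\nu)$ per halving. Thus the worst-case asymptotic length per halving can be made $o(\sqrt m)$ if and only if $\nu/m\to\infty$. The results concern iteration counts, not running times.

## 1 Introduction

Let $K\subset\mathbb R^m$ be a convex body, that is, a compact convex set with nonempty interior. For $b\ne0$ we consider the problem
$$\max\{b^Ty:\ y\in K\}. \tag{1}$$
Linear optimization (LO) is the case of a polytope $K=\{y:A^Ty\le c\}$ with $n$ inequalities.

A *$\nu$-barrier* for $K$ is a convex $C^3$ function $F$ on $\operatorname{int}K$ that tends to infinity at the boundary and satisfies
$$|D^3F[v,v,v]|\le 2\,(D^2F[v,v])^{3/2},\qquad (DF[v])^2\le\nu\,D^2F[v,v].$$
The first inequality is called self-concordance. We write $\|v\|_y=(D^2F(y)[v,v])^{1/2}$, and $\|\cdot\|_y^*$ for the dual norm. The central path is defined by $\nabla F(y(\mu))=b/\mu$. The point $y(\mu)$ solves (1) with error at most $\nu\mu$.

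Two integrals measure the work of following this path. Put
$$\sigma(\mu)=\mu\|\dot y(\mu)\|_{y(\mu)},\qquad \kappa(\mu)=\Big(\tfrac12\mu^2\|\ddot y(\mu)\|_{y(\mu)}\Big)^{1/2},$$
$$L(\mu_0,\mu_1)=\int_{\mu_0}^{\mu_1}\frac{\sigma(\mu)}{\mu}\,d\mu,\qquad \mathcal C(\mu_0,\mu_1)=\int_{\mu_0}^{\mu_1}\frac{\kappa(\mu)}{\mu}\,d\mu .$$
The first is the Riemannian length studied by Nesterov and Todd [13]. The second is the form that the curvature integral of Sonnevend, Stoer and Zhao [14] takes for a general barrier, and we call it the *Sonnevend curvature*. Both are $O(\sqrt\nu\log(\mu_1/\mu_0))$. This has led to a search for barriers with small $\nu$ [4, 7, 8, 12]. The value $\nu=m$ is always attainable [8], and no smaller value is possible on a cube [12].

Our main result is that the smallest parameter does not give the best paths. Every convex body has $\nu$-barriers such that, for all $b\ne0$ and all $0<\mu_0<\mu_1$,
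$$\mathcal C(\mu_0,\mu_1)=O\Big(\sqrt\nu\log 2m+\Big(\frac{m^3}{\nu}\Big)^{1/4}\log\frac{2\nu}{m}\,\log\frac{\mu_1}{\mu_0}\Big),\qquad m\le\nu\le m^3, \tag{2}$$
$$L(\mu_0,\mu_1)=O\Big(\sqrt\nu\log 2m+\Big(\frac{m^6}{\nu}\Big)^{1/10}\log\frac{2\nu}{m}\,\log\frac{\mu_1}{\mu_0}\Big),\qquad m\le\nu\le m^6. \tag{3}$$
The two bounds use different barriers. The right-hand side of (2) also bounds the iterations of a predictor-corrector method, and that of (3) bounds the iterations of the textbook short-step method. In particular, for every fixed $\varepsilon>0$, the parameter $m^{1+\varepsilon}$ lowers the coefficient of $\log(\mu_1/\mu_0)$ by a power of $m$.

For the length, an increase of the parameter is also necessary. On a nondegenerate LO problem the coefficient is at least $m/\sqrt\nu$, whichever barrier is used. On the cube we attain this bound, up to a constant, for $m\le\nu\le m^2/(1+\log m)^2$.

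Our starting point is the paper of Mut and Terlaky [9]. They lift a polytope to a pyramid, following [6], and deduce that for the logarithmic barrier the worst Sonnevend curvature can be reproduced with $n=2m$. For that barrier the exponent $1/2$ is essentially tight [5, 10]. When $n=2m$ its parameter already has the optimal order, so nothing can be gained by lowering it. We raise the parameter instead, and the same pyramid is the first step of our construction.

The second step interpolates between sublevel sets by Minkowski combinations. This is a classical device, used for instance by Bolte and Pauwels [3] to build counterexamples in smooth convex optimization. Our contribution is to make the interpolation self-concordant at a controlled cost.

Bounds below the square root are known for structured problems; see [15] and its references. The method of [1] is compared with the straight-line complexity of each instance. The lower bounds of [2, 16] apply to general barriers but use exponentially large values of $\log(\mu_1/\mu_0)$, so they are consistent with (2) and (3). To our knowledge, the published literature contains no barrier with coefficient $o(\sqrt m)$ for all LO problems.

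Section 2 collects the background and relates the two integrals to iteration counts. Section 3 contains the construction and the lower bound. Section 4 discusses what remains open.

## 2 The length and the Sonnevend curvature of the central path

For the logarithmic barrier, let $x$ and $s$ be the multipliers and the slacks. The integrand in [9, 14] is built from $\|\mu\dot x\dot s\|^{1/2}$. Differentiating $xs=\mu e$ twice gives $\mu^2\ddot s/s=-2\Pi(\mu\dot x\dot s)$, where $\Pi$ is the orthogonal projection onto the range of $\operatorname{diag}(s)^{-1}A^T$. Hence our $\kappa$ equals $\|\Pi(\mu\dot x\dot s)\|^{1/2}$. It is the component of their curvature that belongs to the path $y(\mu)$.

We write $a\lesssim a'$ if $a\le Ca'$ for an absolute constant $C$, and $a\asymp a'$ if this holds in both directions. The support function of $K$ is $h_K$. We use the following standard facts.

**Proposition 2.1.** [11, Chapter 4], [12, Chapter 2] *Let $F$ be a $\nu$-barrier for $K$, let $y\in\operatorname{int}K$, and put $r=\|y'-y\|_y$. Then $\nu\ge1$, and the following hold.*

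1. *If $r<1$, then $y'\in\operatorname{int}K$ and $(1-r)\|v\|_y\le\|v\|_{y'}\le\|v\|_y/(1-r)$.*
2. *For $y'\in\operatorname{int}K$, the quantity $F(y')-F(y)-\langle\nabla F(y),y'-y\rangle$ is at least $r-\log(1+r)$. It is at most $-r-\log(1-r)$ if $r<1$. Also $\langle\nabla F(y')-\nabla F(y),y'-y\rangle\ge r^2/(1+r)$.*
3. *For $y'\in K$ we have $\langle\nabla F(y),y'-y\rangle\le\nu$.*
4. *The conjugate $G=F^*$ is self-concordant on $\mathbb R^m$ and has positive definite Hessian. It satisfies $D^2G(\theta)[\theta,\theta]\le\nu$ and $\lim_{t\to\infty}\langle\theta,\nabla G(t\theta)\rangle=h_K(\theta)$. Conversely, the conjugate of a $C^3$ function with these properties is a $\nu$-barrier for $K$.*

In terms of $G$ we have $y(\mu)=\nabla G(\theta)$ and $\sigma(\mu)^2=D^2G(\theta)[\theta,\theta]$, where $\theta=b/\mu$.

Over $k$ short steps, part 1 allows the local norm to change by a factor exponential in $k$. Along a central path the change is only polynomial.

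**Lemma 2.2.** *Let $F$ be a $\nu$-barrier, $G=F^*$, $y=\nabla G(\theta)$ and $y'=\nabla G(t\theta)$, where $|\log t|\le\delta\le1$. Then*
$$\|v\|_y\le16(1+\nu\delta^2)\|v\|_{y'},\qquad D^2G(t\theta)[v,v]\le256(1+\nu\delta^2)^2\,D^2G(\theta)[v,v].$$

*Proof.* Let $\|v\|_{y'}=1/2$ and $\beta(w)=F(w)-F(y)-\langle\theta,w-y\rangle$. By convexity,
$$\beta(y')\le(t-1)\langle\theta,y'-y\rangle=(t-1)\int_1^tD^2G(\tau\theta)[\theta,\theta]\,d\tau\le\nu\frac{(t-1)^2}{t}\le2\nu\delta^2 .$$
The upper bound in Proposition 2.1(2), applied at $y'$, and the inequality $\|t\theta\|_{y'}^*\le\sqrt\nu$ give
$$\beta(y'\pm v)\le\beta(y')+1+|1-1/t|\,\sqrt\nu/2\le3(1+\nu\delta^2).$$
Since $r-\log(1+r)\ge r/2-1$, we get $\|y'\pm v-y\|_y\le8(1+\nu\delta^2)$. Therefore $\|v\|_y\le8(1+\nu\delta^2)$. This is the first claim, and the second is its dual. □

We consider two algorithms. The *decrement* of a pair $(y,\mu)$ is $\|\nabla F(y)-b/\mu\|_y^*$.

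The *short-step method* increases $1/\mu$ by $5/(36\|b\|_y^*)$ and takes one Newton step. It keeps the decrement at most $1/9$, and this implies $\|y-y(\mu)\|_y\le1/8$ [11, Chapter 4].

The *predictor-corrector method* starts each iteration with decrement at most $\tau=c_0\nu^{-3/2}$, where $c_0$ is a small absolute constant. It moves along the tangent
$$\hat y(\mu')=y+(\mu-\mu')\mu^{-2}\,\nabla^2F(y)^{-1}b,$$
decreasing $\mu'$ until the decrement reaches $1/4$ or $\mu'=\mu/2$. It then restores the tolerance $\tau$ by Newton steps. By quadratic convergence, $O(\log\log 4\nu)$ such steps suffice.

**Proposition 2.3.** *Suppose that each method starts at $\mu_1$ within its tolerance.*

1. *The short-step method reaches $\mu\le\mu_0$ in $O(1+L(\mu_0,\mu_1))$ iterations.*
2. *Suppose that $y(\mu)$ is affine on $N$ disjoint subintervals of $[\mu_0,\mu_1]$, and let $E$ be the rest of $[\mu_0,\mu_1]$. Then $\mathcal C(\mu_0,\mu_1)$ and the number of predictor-corrector iterations are both*
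$$O\Big(1+N+\log\frac{\mu_1}{\mu_0}+\int_E\frac{\sigma(\mu)}\mu\,d\mu\Big).$$

*Proof.* 1. With $t=1/\mu$, the length element is $\zeta(t)\,dt$, where $\zeta(t)=\|b\|^*_{y(1/t)}$. Self-concordance of $G$ gives $|\zeta'|\le\zeta^2$. At an iterate, $\zeta(t)\ge\frac78\|b\|_y^*$. So each step covers length at least $\log(1+\frac78\cdot\frac5{36})$.

2. Differentiating the equation of the path twice gives
$$\mu^2\ddot y=-2\mu\dot y-\nabla^2F^{-1}D^3F[\mu\dot y,\mu\dot y,\cdot\,].$$
Hence $\kappa^2\le\sigma+\sigma^2$ and $\kappa\le1+\sigma$. Since $\kappa=0$ where the path is affine, the bound on $\mathcal C$ follows.

The point $\hat y(\mu')$ differs from $y(\mu)+(\mu'-\mu)\dot y(\mu)$ by $O(\tau\sqrt\nu)$ in the norm at $y(\mu)$. By Lemma 2.2 the difference is $O(c_0)$ in the norm at $y(\mu')$.

The exact tangent has no error if the path is affine on $[\mu',\mu]$. Suppose instead that $\int_{\mu'}^\mu(1+\sigma)\,d\mu/\mu\le c_0$. Then the local norms and $\sigma$ vary by a factor at most $2$ on this interval, so Taylor's formula gives an error $O(c_0^2)$.

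In both cases $\|\hat y(\mu')-y(\mu')\|_{y(\mu')}\le1/10$, and the decrement is below $1/4$. So every iteration but the last halves $\mu$, reaches a new endpoint of one of the $N$ intervals, or consumes at least $c_0$ of $\int_E(1+\sigma)\,d\mu/\mu$. □

As in the definition of $\Lambda(m,n,A)$ in [9], we take the worst case over the objective. We also optimize over the barrier.

**Definition 2.4.** *For $\nu\ge m$, let*
$$\mathcal L(m,\nu)=\sup_K\ \inf_F\ \sup_{b\neq0}\ \limsup_{\mu\to0}\frac{L(\mu,1)}{\log(1/\mu)},$$
*where $K$ ranges over the convex bodies in $\mathbb R^m$ and $F$ over the $\nu$-barriers for $K$.*

The classical bound is $\mathcal L(m,\nu)\le\sqrt m$.

## 3 Main results

We sample the sublevel sets of a given barrier about once every $k$ short steps. The point of such a set that maximizes $b^Ty$ does not depend on $\mu$. The new central path will be a slightly rounded polygon through these points.

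Let $F_0$ be a $\vartheta$-barrier for $K$, let $g=F_0^*$, and fix $k\in[1,\sqrt\vartheta]$. We assume the following.

**(A1)** $F_0$ has its minimum at $0$, with $F_0(0)=0$ and $\nabla^2F_0(0)=I$.

**(A2)** $J\ge1$ satisfies $D^2g(t\eta)[v,v]\le J\,D^2g(\eta)[v,v]$ for all $\eta$, $v$ and $|\log t|\le k/\sqrt\vartheta$.

Neither assumption is a restriction. An affine change of coordinates and an additive constant give (A1). It implies $g\ge g(0)=0$ and $h_K(\eta)\ge|\eta|$. By Lemma 2.2, (A2) always holds with $J=1024k^4$.

Fix also $B\in[1,Jk^2]$ and a sufficiently large absolute constant $M\ge10^8$. Put
$$\delta=\frac{k}{1000\sqrt\vartheta},\qquad V=M\vartheta,\qquad \Delta=\delta V,\qquad T=J\Delta,\qquad S=\delta T=10^{-6}MJk^2 .$$
Then
$$\delta\le10^{-3},\qquad \delta^2V\ge1,\qquad J\le S,\qquad B\le S/100,\qquad T^2/S=JV.$$

We first make all central paths move at nearly the same speed. Define
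$$\Gamma(\eta)=g(\eta)-V\log\Big(1+\frac{g(\eta)}{2V}\Big),\qquad f(\eta)=\langle\eta,\nabla\Gamma(\eta)\rangle-\G\!amma(\eta).$$
That is, $f=\langle\eta,\nabla\Gamma\rangle-\Gamma$ is the value of $\Gamma^*$ at $\nabla\Gamma(\eta)$. Up to a constant, $\Gamma(\eta)$ is the maximum of
$$\langle\eta,y\rangle+2Vz-zF_0(y/z)+V\log(1-z)$$
over the pyramid $\{(y,z):y\in zK,\ 0<z<1\}$. This is the pyramid of [6, 9], with weight $V$ on its base.

**Proposition 3.1.** *The Hessian of $\Gamma$ is positive definite, and the following hold.*

1. *$|D^3\Gamma[v,v,v]|\le3(D^2\Gamma[v,v])^{3/2}$.*
2. *$D^2\Gamma(\eta)[\eta,\eta]\le1.01V$ for all $\eta$. Moreover $D^2\Gamma(\eta)[\eta,\eta]\ge0.99V$ if $h_K(\eta)\ge1000V$, and in particular if $f(\eta)\ge1000V$.*
3. *$D^2\Gamma(t\eta)[v,v]\lesssim J\,D^2\Gamma(\eta)[v,v]$ for $|\log t|\le4\delta$.*

*Proof.* Put $p=2V+g$ and $z=1-V/p\in[\frac12,1)$. Then $\nabla\Gamma=z\nabla g$, and in the direction $v$,
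$$D^2\Gamma=z\,D^2g+V\Big(\frac{Dg}p\Big)^2,\qquad D^3\Gamma=z\,D^3g+\frac{3V}{p}\,\frac{Dg}{p}\,D^2g-2V\Big(\frac{Dg}p\Big)^3 .$$

1. These formulas give the inequality with the constant $2\sqrt2+5V^{-1/2}\le3$.

2. Let $h=h_K(\eta)$ and $\ell(\eta)=Dg(\eta)[\eta]$. Proposition 2.1(3) gives $\max\{0,h-\vartheta\}\le\ell\le h$. Integrating $\ell(t\eta)/t$ over $(0,1]$ yields $h-g\le\vartheta(1+\log(h/\vartheta))$ when $h\ge\vartheta$. Thus for every $\eta$,
$$0\le h-g\le2\sqrt{\vartheta h}\le h/1000+1000\vartheta .$$
So $\ell/p\le1/0.999$ always, and $\ell/p\ge0.997$ if $h\ge1000V$. Both bounds follow, because $0\le D^2g[\eta,\eta]\le\vartheta$. Finally, $\Gamma\ge0$ implies $f\le h$.

3. Since $0\le\ell/p\le2$, we have $p(t\eta)\asymp p(\eta)$. The Cauchy–Schwarz inequality and (A2) give
$$\big(Dg(t\eta)[v]-Dg(\eta)[v]\big)^2\le16\,\delta^2\vartheta J\,D^2g(\eta)[v,v].$$
Insert this in the formula for $D^2\Gamma(t\eta)$, and use (A2) and $V/p^2\le1/\vartheta$. □

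Along a ray, the derivative of $f(t\eta)$ with respect to $\log t$ is $D^2\Gamma(t\eta)[t\eta,t\eta]$. So $f$ increases from $0$ to $\infty$. For $\theta\ne0$ and $r>0$, define $\lambda=\lambda(\theta,r)>0$ by $f(\theta/\lambda)=r$, and put
$$h(\theta,r)=\min_{\lambda'>0}\lambda'\big(\Gamma(\theta/\lambda')+r\big).$$
This is the support function of $\{\Gamma^*\le r\}$. The minimum is attained at $\lambda$, so
$$\nabla_\theta h=\nabla\Gamma(\theta/\lambda),\qquad\partial_rh=\lambda .$$
Both $h$ and $\lambda$ are positively homogeneous of degree one in $\theta$. Since $\lambda$ is $C^2$, the function $h$ is $C^3$. Also $h(\theta,r)\to h_K(\theta)$ as $r\to\infty$.

For a fixed point $\theta$ and a fixed direction $v$, write
$$q(r)=D_\theta^2h(\theta,r)[v,v],\qquad\alpha(r)=D_\theta\log\lambda(\theta,r)[v].$$

**Proposition 3.2.** *Let $\eta=\theta/\lambda(\theta,r)$.*

1. *We have $q\ge0$, with equality only if $v=\alpha\theta$, and*
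$$\lambda^{-1}D^2\Gamma(\eta)[v,v]=q+\lambda\,\alpha^2D^2\Gamma(\eta)[\eta,\eta].$$
2. *$|D_\theta^3h[v,v,v]|\le3\lambda^{-1/2}q^{3/2}+3|\alpha|q$.*
3. *If $r,r'\ge1000V$ and $|r-r'|\le3\Delta$, then*
$$q(r')\lesssim Jq(r),\qquad(\alpha(r')-\alpha(r))^2\lesssim\frac{Jq(r)}{\lambda V}.$$

*Proof.* Let $\hat v=v-\alpha\theta$. The derivative of $\eta$ in the direction $v$ is $\hat v/\lambda$. Differentiating $f(\eta)=r$ gives $D^2\Gamma(\eta)[\theta,\hat v]=0$. Therefore
$$q=\lambda^{-1}D^2\Gamma(\eta)[\hat v,\hat v]=\lambda^{-1}\min_{s\in\mathbb R}D^2\Gamma(\eta)[v-s\theta,v-s\theta],$$
which proves part 1. Differentiating once more gives
$$D^3_\theta h[v,v,v]=\lambda^{-2}D^3\Gamma(\eta)[\hat v,\hat v,\hat v]-3\alpha q,$$
which proves part 2.

Let $\lambda'$ and $\eta'$ correspond to $r'$. Proposition 3.1(2) gives $|\log(\lambda'/\lambda)|\le4\delta$. Hence $D^2\Gamma(\eta')[\hat v,\hat v]\lesssim J\lambda q(r)$, which bounds $q(r')$. Moreover,
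$$(\alpha(r')-\alpha(r))^2=\Big(\frac{D^2\Gamma(\eta')[\theta,\hat v]}{D^2\Gamma(\eta')[\theta,\theta]}\Big)^2\le\frac{D^2\Gamma(\eta')[\hat v,\hat v]}{D^2\Gamma(\eta')[\theta,\theta]}\lesssim\frac{J\lambda q(r)}{\lambda^2V}.\qquad\square$$

The passage from one sublevel set to the next is governed by a smoothed version of $u\mapsto\max\{u,0\}$.

**Lemma 3.3.** *Let $I\subset[-0.88S,0.88S]$ be a closed interval of length $|I|\ge1$. There is a smooth convex function $\varphi$ with $\varphi=0$ on $(-\infty,-0.9S]$ and $\varphi'=1$ on $[0.9S,\infty)$ that has the following properties.*

1. *$\varphi''(u)\lesssim(\sqrt{|I|}+\operatorname{dist}(u,I))^{-2}$ for all $u$, and the reverse estimate holds for $|u|\le0.89S$.*
2. *$|\varphi'''|\lesssim(\varphi''+S^{-2})^{3/2}$.*
3. *$\sqrt{\varphi''}\lesssim\min\{\varphi',1-\varphi'\}+1/S$.*
4. *$(T+u)^2\varphi''(u)$ is constant on $I$.*

*The implied constants do not depend on $M$.*

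*Proof.* Fix a smooth positive nonincreasing function $\xi$ on $[0,\infty)$ with $\xi=1$ on $[0,1]$ and $\xi(x)=x^{-2}$ for $x\ge2$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-0.89,0.89]$ and vanishes outside $(-0.9,0.9)$. Set
$$\omega(u)=\frac1{|I|}\,\xi\Big(\frac{\operatorname{dist}(u,I)}{\sqrt{|I|}}\Big),\qquad\varphi''(u)=\gamma\,\chi(u/S)\,(1+u/T)^{-2}\,\omega(u),$$
where $\gamma$ makes the integral of $\varphi''$ equal to $1$. Then $\gamma\asymp1$, and parts 1 and 4 are immediate.

We have $|\omega'|\lesssim\omega^{3/2}$, and $\omega\lesssim S^{-2}$ wherever $\chi(u/S)\ne1$. The other factors have derivative $O(1/S)$. This gives part 2.

For part 3, let $l=\sqrt{|I|}+\operatorname{dist}(u,I)$. If $l\ge S/1000$, then $\sqrt{\varphi''(u)}\lesssim1/S$. Otherwise $\varphi''\gtrsim l^{-2}$ on $[u-l,u+l]$, so both $\varphi'(u)$ and $1-\varphi'(u)$ are $\gtrsim1/l$. □

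Let $\varphi_i$ be the function of Lemma 3.3 for the interval
$$I_0=[-0.88S,\,0.88S],\qquad I_1=[-0.88S,\,0],\qquad I_i=[0,B]\quad(i\ge2).$$
The first two functions serve only to join the construction to the analytic center. For $i=0,1$, the density $\varphi_i''$ is constant on $I_i$ up to $0.4\%$, and its mass outside $I_i$ is $O(S^{-1/2})$. For $M$ large enough, therefore,
$$\varphi_0'(0.82S)\ge0.9,\quad1-\varphi_0'(0.87S)\gtrsim1,\quad\varphi_1'(-0.48S)\le0.5,\quad\varphi_1'(-0.01S)\ge0.9. \tag{4}$$

We can now define the conjugate of the new barrier. For $i\ge0$, put $r_i=1001V+i\Delta$ and
$$H_{-1}(\theta)=J\,\Gamma(\theta/J)-0.92S,\qquad H_i(\theta)=h(\theta,r_i)-Jr_i,\qquad u_i=H_i-H_{i-1}.$$
The position of $\theta$ among the levels is measured by
$$r_\theta=f(\theta/J),\qquad\rho(\theta)=(r_\theta-r_0)/\Delta .$$
Define
$$G(\theta)=H_{-1}(\theta)+\sum_{i\ge0}\varphi_i(u_i(\theta)), \tag{5}$$
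with two conventions. First, $G(0)=H_{-1}(0)$. Second, where $\rho(\theta)>0$, the function $\varphi_0$ is replaced by the affine function with which it agrees on $[0.9S,\infty)$.

We record how the $u_i$ depend on $\rho$. Since $\lambda(\theta,r_\theta)=J$, we have $J\Gamma(\theta/J)=h(\theta,r_\theta)-Jr_\theta$. Hence
$$u_0=0.92S+\int_{r_\theta}^{r_0}(\lambda-J)\,dr,\qquad u_i=\int_{r_{i-1}}^{r_i}(\lambda-J)\,dr\quad(i\ge1). \tag{6}$$
Thus $u_1>u_2>\cdots$, and these functions increase along rays. So does $u_0$ while $\rho<0$.

Suppose $\rho\ge-2$ and $|r-r_\theta|\le4\Delta$. Proposition 3.1(2) gives $\lambda\asymp J$ and $-\partial_r\lambda\in[0.98,1.02]\cdot J/V$. Put $x_i=\rho-i+\frac12$. Since $J\Delta^2/V=S$, formula (6) yields
$$\begin{aligned}&|u_0/S-0.92+\rho^2/2|\le0.01\rho^2&&(|\rho|\le2),\\&|u_i/S-x_i|\le0.02\,(|x_i|+\tfrac12)&&(i\ge1,\ |x_i|\le3.5),\\&u_i-u_{i+1}\ge0.98S&&(i\ge1,\ |x_i|\le2.5).\end{aligned} \tag{7}$$

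**Proposition 3.4.** *The function $G$ is $C^3$ on $\mathbb R^m$, and $G=H_{-1}$ where $\rho\le-2$.*

*Let $\rho(\theta)\ge-2$ and $j=\max\{0,\lfloor\rho+\frac12\rfloor\}$. Near $\theta$,*
$$G=H_{j-1}+\varphi_j(u_j)+\varphi_{j+1}(u_{j+1})+\text{const}. \tag{8}$$
*Put $a_i=\varphi_i'(u_i(\theta))$. The weights $w_{j-1}=1-a_j$, $w_j=a_j-a_{j+1}$ and $w_{j+1}=a_{j+1}$ are nonnegative, and*
$$\sqrt{\varphi_i''(u_i)}\lesssim\min\{w_{i-1},w_i\}+1/S\qquad(i=j,\,j+1). \tag{9}$$

*Proof.* By (7), $u_0>0.9S$ for $|\rho|\le0.1$. So the two readings of $\varphi_0$ agree near $\rho=0$. The estimates (7) and monotonicity also give the following:

- all $u_i$ are below $-0.9S$ when $\rho\le-2$;
- $u_i<-0.9S$ for $i\ge j+2$;
- $u_i>0.9S$ for $1\le i\le j-1$.

The sum (5) therefore telescopes to (8), and $G$ is $C^3$.

If $a_j=1$ or $a_{j+1}=0$, the corresponding $\varphi''$ vanishes, and the remaining claims follow from Lemma 3.3(3). Assume that neither equality holds.

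Suppose $j=0$. Then $\rho\le0$ and $u_1>-0.9S$, so $\rho>-0.43$. By (7), $u_0\ge0.82S$ and $u_1\le-0.48S$. Hence $w_0\ge0.4$ by (4), and Lemma 3.3(3) gives (9).

Suppose $j\ge1$. Then $u_j<0.9S$, so $u_{j+1}\le-0.08S$. By Lemma 3.3(1), both $a_{j+1}$ and $\sqrt{\varphi''_{j+1}(u_{j+1})}$ are $O(1/S)$. Thus $w_j=a_j-O(1/S)$. If $j\ge2$, then $w_j\ge0$ because $\varphi_j=\varphi_{j+1}$. If $j=1$, then $u_1\ge-0.01S$, so $a_1\ge0.9$ and again $w_1\ge0$. Lemma 3.3(3) now gives (9). □

The next lemma is the main step. A convex combination of self-concordant functions can have a large self-concordance constant, because a term of small weight may dominate the Hessian. The factor $J$ compensates for this.

**Lemma 3.5.** *The Hessian of $G$ is positive definite, and $|D^3G[v,v,v]|\lesssim(D^2G[v,v])^{3/2}$.*

*Proof.* For $\rho<-2$ this follows from Proposition 3.1(1). Let $\rho\ge-2$, and write
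$$Q=D^2G[v,v],\qquad q_i=D^2H_i[v,v],\qquad d_i=Du_i[v].$$
By (8),
$$Q=\sum_{i=j-1}^{j+1}w_iq_i+\sum_{i=j}^{j+1}\varphi_i''d_i^2, \tag{10}$$
$$D^3G=\sum_{i=j-1}^{j+1}w_iD^3H_i+3\sum_{i=j}^{j+1}\varphi_i''d_i(q_i-q_{i-1})+\sum_{i=j}^{j+1}\varphi_i'''d_i^3. \tag{11}$$
If $\rho>0$, the terms containing $H_{-1}$ or $d_0$ have zero coefficients, and we omit them.

Let $R=[r_{j-1},r_{j+1}]$ if $j\ge1$, and $R=[\min\{r_\theta,r_0\},r_1]$ if $j=0$. This interval has length at most $3\Delta$, and $\lambda\asymp J$ on it. We have $q_i=q(r_i)$ for $i\ge0$. Proposition 3.2(1) gives
$$q_{-1}\asymp q(r_\theta)+JV\alpha(r_\theta)^2. \tag{12}$$
One of the weights is at least $1/3$, so $q(r)\lesssim Q$ for some $r\in R$. Proposition 3.2(3) then yields
$$q(r)\lesssim JQ,\qquad(\alpha(r)-\alpha(r'))^2\lesssim Q/V\qquad(r,r'\in R). \tag{13}$$

By (6), $d_i$ is the integral of $\lambda\alpha$ over a subinterval of $R$. For $i=0$ the boundary term vanishes, since $\lambda=J$ at $r_\theta$. Consequently $|d_i|\lesssim T\max_R|\alpha|$. For $i\ge1$, the mean value theorem also gives $|d_i|\asymp T|\alpha(\bar r_i)|$ for some $\bar r_i\in R$.

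We next bound $\alpha$ at one point of $R$. There are three cases.

- If $\rho\le-0.32$, then $u_0\le0.87S$, so $w_{-1}\gtrsim1$ by (4). Hence $Q\gtrsim JV\alpha(r_\theta)^2$ by (12).
- If $-0.32\le\rho\le0$, then $u_1\in I_1$. Hence $Q\gtrsim d_1^2/S\asymp JV\alpha(\bar r_1)^2$.
- If $\rho>0$, then $|u_i|\le0.89S$ for some $i\in\{j,j+1\}$ with $i\ge1$. By Lemma 3.3(1), $Q\gtrsim d_i^2/S^2\asymp\alpha(\bar r_i)^2/\delta^2$.

In the first two cases, (13) gives $\alpha^2\lesssim Q/V$ on $R$, and then (12) gives $q_{-1}\lesssim JQ$. Since $1/V\le\delta^2$, in all three cases we obtain
$$\max_R\alpha^2\lesssim\delta^2Q,\qquad q_i\lesssim JQ,\qquad d_i^2\lesssim S^2Q. \tag{14}$$
If $Q=0$, then $q=\alpha=0$ on $R$, so $v=0$ by Proposition 3.2(1). This proves positive definiteness.

It remains to bound the three sums in (11). For the first, Propositions 3.1(1) and 3.2(2), together with (14), give
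$$w_i|D^3H_i|\lesssim w_iq_i\Big(\sqrt{q_i/J}+\max_R|\alpha|\Big)\lesssim Q^{3/2}.$$
For the second, we use $\sqrt{\varphi_i''}\,|d_i|\le\sqrt Q$, then (9), then (14) and $J\le S$:
$$\varphi_i''|d_i|(q_i+q_{i-1})\lesssim\sqrt Q\,\Big(w_iq_i+w_{i-1}q_{i-1}+\frac{q_i+q_{i-1}}S\Big)\lesssim Q^{3/2}.$$
For the third, Lemma 3.3(2) and (14) give
$$|\varphi_i'''|\,|d_i|^3\lesssim\big(\varphi_i''d_i^2+d_i^2/S^2\big)^{3/2}\lesssim Q^{3/2}.\qquad\square$$

**Theorem 3.6.** *Let $K$ have a $\vartheta$-barrier that satisfies (A2) for some $k\in[1,\sqrt\vartheta]$ and $J\ge1$, and let $1\le B\le Jk^2$. Then $K$ has a barrier with parameter $O(J^2k^2\vartheta/B)$ such that, for all $b\ne0$ and $0<\mu_0<\mu_1$,*
$$L(\mu_0,\mu_1)\lesssim\sqrt{J\vartheta}\,\log2\vartheta+\frac{\sqrt\vartheta}{k}\big(\sqrt B+\log(2Jk)\big)\log\frac{\mu_1}{\mu_0},$$
$$\mathcal C(\mu_0,\mu_1)\lesssim\sqrt{J\vartheta}\,\log2\vartheta+\frac{\sqrt\vartheta}{k}\,\log(2Jk)\,\log\frac{\mu_1}{\mu_0}.$$
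*The first expression also bounds the iterations of the short-step method, and the second those of the predictor-corrector method.*

*Proof.* Take $v=\theta$ in (10). Then $q=0$ and $\alpha=1$, so $q_{-1}\lesssim JV$ and $|d_i|\lesssim T$. Since $\varphi_i''\lesssim1/B$,
$$D^2G(\theta)[\theta,\theta]\lesssim JV+T^2/B\lesssim J^2k^2\vartheta/B .$$
For $\rho<-2$ the same bound follows from Proposition 3.1(2).

For large $t$, the number $\langle\theta,\nabla G(t\theta)\rangle$ is a convex combination of values $h(\theta,r_i)$ whose indices tend to infinity. So it tends to $h_K(\theta)$. By Lemma 3.5 and Proposition 2.1(4), the function $F=CG^*$ is a barrier for $K$ with the stated parameter, for a suitable absolute constant $C$. This factor rescales $\mu$ and $\sigma$ by constants, so we may analyze the path $y(\mu)=\nabla G(b/\mu)$.

With $v=\theta=b/\mu$ we have $|d_i|=|du_i/d\log\mu|$. Therefore (10) gives
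$$\sigma\le\mathbf 1_{\rho\le0}\,\sqrt{q_{-1}}+\sum_{i\ge0}\sqrt{\varphi_i''(u_i)}\;\Big|\frac{du_i}{d\log\mu}\Big| . \tag{15}$$

Consider the first term, and put $\eta=\theta/J$. It is $O(\sqrt J\,|\eta|)$ for $|\eta|\le1/2$, and $O(\sqrt{JV})$ everywhere. Once $|\eta|\ge1000V$, the function $f$ grows at rate at least $0.99V$ in $\log|\eta|$. So $\rho\le0$ forces $|\eta|\lesssim V$. The integral of this term with respect to $\log\mu$ is thus $O(\sqrt{J\vartheta}\log2\vartheta)$.

Each $u_i$ is monotone where its term in (15) is present. By Lemma 3.3(1), that term has integral at most
$$\int\sqrt{\varphi_i''(u)}\,du\lesssim\sqrt{|I_i|}+\log S,$$
and the part with $u\notin I_i$ is $O(\log S)$. In particular, each term contributes $O(\sqrt S)=O(\sqrt{J\vartheta})$.

For $i\ge1$, the $i$-th term vanishes unless $|x_i|\le1$. By Proposition 3.1(2), $\rho$ changes by at most $1.01\,\delta^{-1}\log(\mu_1/\mu_0)$ on $[\mu_0,\mu_1]$. So only $O(1+\delta^{-1}\log(\mu_1/\mu_0))$ terms are involved. This proves the bound on $L$.

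Finally, let $i\ge2$ and consider the interval of $\mu$ on which $u_i\in[0,B]$. There $u_{i-1}>0.9S$ and $u_{i+1}<-0.9S$, by (7). Put $N_i=h(\cdot,r_i)-h(\cdot,r_{i-1})$. Homogeneity gives
$$y(\mu)=\nabla_\theta h(b,r_{i-1})+\varphi_i'(u_i)\,\nabla N_i(b),\qquad T+u_i=N_i(b)/\mu .$$
By Lemma 3.3(4), $\varphi_i'(u_i)$ is an affine function of $1/(T+u_i)$, and hence of $\mu$. So the path is affine on this interval. Outside these intervals, each term of (15) with $i\ge2$ contributes only $O(\log S)$. Proposition 2.3 completes the proof. □

**Corollary 3.7.** *Let $K\subset\mathbb R^m$ be a convex body.*

1. *For $m\le\nu\le m^3$, $K$ has a $\nu$-barrier that satisfies (2) for all $b\ne0$. The same bound holds for the number of predictor-corrector iterations.*
2. *For $m\le\nu\le m^6$, $K$ has a $\nu$-barrier that satisfies (3) for all $b\ne0$. The same bound holds for the number of short-step iterations.*
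3. *If $K=[-1,1]^m$ and $m\le\nu\le m^2/(1+\log m)^2$, then $K$ has a $\nu$-barrier such that, for all $b\ne0$,*
$$L(\mu_0,\mu_1)\lesssim\sqrt m\log2m+\frac m{\sqrt\nu}\log\frac{\mu_1}{\mu_0}.$$

*Proof.* The universal barrier has parameter $m$ [8]. It already satisfies all the claims when $\nu\le C_0m$, for any fixed constant $C_0$. So we may assume $x=\nu/(C_0m)\ge1$, with $C_0$ large.

For parts 1 and 2, let $F_0$ be the universal barrier and take $J=1024k^4$. The choice $B=Jk^2$ gives parameter $O(k^4m)$, and we take $k=x^{1/4}$. The choice $B=1$ gives parameter $O(k^{10}m)$, and we take $k=x^{1/10}$.

For part 3, take the $m$-barrier $F_0=-\sum_i\log(1-y_i^2)$. The Hessian of its conjugate is diagonal, and its $i$-th entry lies between $\frac12(1+\eta_i^2)^{-1}$ and $(1+\eta_i^2)^{-1}$. So (A2) holds with $J=15$ for every $k\le\sqrt m$.

Take $B=(1+\log k)^2$, and choose $k\in[1,\sqrt m]$ with $k^2/B=x$. The parameter is $O(xm)$, and the coefficient of $\log(\mu_1/\mu_0)$ is $O(\sqrt{mB}/k)=O(\sqrt{m/x})$. □

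We turn to the lower bound. It combines the argument of Nesterov and Nemirovskii for $\nu\ge m$ [12, Proposition 2.3.6] with the observation of [13] that $F$ is $\sqrt\nu$-Lipschitz in its own metric.

**Proposition 3.8.** *Let $K\subset\mathbb R^m$ be a polytope, and suppose that (1) has a unique optimal solution, which lies on exactly $m$ facets. Then for every $\nu$-barrier,*
$$\liminf_{\mu\to0}\frac{L(\mu,1)}{\log(1/\mu)}\ge\frac m{\sqrt\nu}.$$

*Proof.* Choose affine coordinates in which the optimum is $0$ and $[0,1]^m\subset K\subset\mathbb R^m_+$. Then every $b_i$ is negative.

Let $y\in(0,\frac12]^m$, and put $y'=y+e_i/4$, where $e_i$ is the $i$-th unit vector. The first three parts of Proposition 2.1 give, in turn,
$$\|e_i\|_y\ge\frac1{y_i},\qquad\partial_iF(y')-\partial_iF(y)\ge\|e_i\|_y-4,\qquad\partial_iF(y')\le4\nu .$$
Hence $-\partial_iF(y)\ge1/y_i-8\nu$.

Suppose that $\epsilon=\sum_iy_i\le1/(8\nu)$, and put $t_1=1/(8\nu\epsilon)$. Then
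$$F(y)-\min F\ \ge\ F(y)-F(t_1y)\ \ge\ \int_1^{t_1}\Big(\frac mt-8\nu\epsilon\Big)dt\ \ge\ m\log\frac1{8\nu\epsilon}-1 .$$
At $y=y(\mu)$ we have $\epsilon\le\nu\mu/\min_i|b_i|$. So $F(y(\mu))-m\log(1/\mu)$ is bounded below as $\mu\to0$.

Since $|DF(y)[v]|\le\sqrt\nu\,\|v\|_y$, every curve from $y(1)$ to $y(\mu)$ has length at least $(F(y(\mu))-F(y(1)))/\sqrt\nu$. □

**Corollary 3.9.** *For $m\le\nu\le m^6$,*
$$\Big(\frac m\nu\Big)^{1/2}\ \le\ \frac{\mathcal L(m,\nu)}{\sqrt m}\ \lesssim\ \Big(\frac m\nu\Big)^{1/10}\log\frac{2\nu}m .$$
*Consequently, for any sequence $\nu_m\ge m$, the following hold as $m\to\infty$.*

- *$\mathcal L(m,\nu_m)=o(\sqrt m)$ if and only if $\nu_m/m\to\infty$.*
- *$\mathcal L(m,\nu_m)=O(m^{1/2-\varepsilon})$ for some $\varepsilon>0$ if and only if $\nu_m=\Omega(m^{1+\varepsilon'})$ for some $\varepsilon'>0$.*

*Proof.* The lower bound is Proposition 3.8 applied to the cube. The upper bound is Corollary 3.7(2). The equivalences follow from these bounds, because $\mathcal L(m,\nu)$ is nonincreasing in $\nu$. □

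## 4 Conclusions and further remarks

For the length of the central path, the worst-case factor $\sqrt m$ is unavoidable exactly when the barrier parameter is $O(m)$. The lower bound already holds with $n=2m$, the case singled out in [9]. Any superlinear parameter improves the factor on every convex body, for all objectives at once. With $\nu=m^3$, the coefficient of $\log(\mu_1/\mu_0)$ in the Sonnevend curvature is $O(\log m)$.

These results do not give a faster algorithm for LO. Evaluating (5) requires points on central paths of $F_0$, and we make no claim that this is cheaper than solving (1). The additive term in (2) and (3), which comes from the beginning of the path, also means that the gain appears only when $\mu_1/\mu_0$ is large.

Two questions remain open. The first is the exact exponent of $m/\nu$ in Corollary 3.9. It lies between $1/10$ and $1/2$, and it equals $1/2$ for the cube in the range of Corollary 3.7(3). The whole gap comes from the factor $J$ supplied by Lemma 2.2.

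The second concerns the Sonnevend curvature, which Proposition 3.8 does not bound from below. We do not know whether every convex body has a barrier with parameter $O(m)$ whose curvature per halving of $\mu$ is $o(\sqrt m)$ for all objectives.
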